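# Approximation Schemes and Their Limits in Parallel Query Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri, Hasan and Motwani posed six problems of scheduling a tree of communicating operators on $p$ processors. The problems differ in whether the edges are pipelining, blocking or both, and in whether operators may be partitioned. An approximation scheme is known for the simplest one. We determine, for all six, whether a polynomial-time algorithm that uses $(1+\epsilon)p$ processors can come within a factor $1+\epsilon$ of the optimal response time on $p$ processors. Processors are time-shared, operators do not migrate, and the result of a blocking edge is sent before it is received.

The answer is yes for pipelined trees with partitioning, where no extra processors are needed. It is also yes for blocking trees without partitioning, with arbitrary communication costs. It is no for the remaining three problems, unless NP has quasi-polynomial time algorithms.

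## 1 Introduction

A parallel database system shortens a query by spreading its operators over many processors, and pays for this with CPU time spent moving data. Chekuri, Hasan and Motwani [CHM95] modeled the query as a weighted tree of operators. A *pipelining* edge makes two operators run together, and a *blocking* edge makes one wait for the other. They defined six scheduling problems, according to the edges present and whether an operator may be *partitioned* among processors.

For pipelined trees without partitioning (POT) they obtained a performance ratio of 2.87. Schuurman and Woeginger [SW00] later gave a polynomial-time approximation scheme. We know of no earlier scheme, or proof that none exists, for the other five problems. Garofalakis and Ioannidis [GI14] prove constant ratios for independent pipelines with given degrees of parallelism, and treat blocking edges heuristically. Verriet [Ver97] approximates restricted trees in the related LogP model.

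We ask which of the six problems can be solved almost optimally. A *bicriteria scheme* runs in polynomial time for each fixed $\epsilon>0$, uses at most $(1+\epsilon)p$ processors, and achieves response time at most $1+\epsilon$ times the optimum for $p$ processors. Figure 1 gives the answer in the model of Section 2.

| | No partitioning | Partitioning |
|---|---|---|
| Pipelining edges | POT: yes [SW00] | POTP: **yes**, on $p$ processors (Theorem 1) |
| Blocking edges | BOT: **yes** (Theorem 2) | BOTP: **no** (Theorem 3) |
| Both kinds | OT: **no**, even with free communication (Theorem 3) | OTP: **no** (Theorem 3) |

*Figure 1: Existence of bicriteria schemes. The negative entries assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

The difficulty with blocking edges is that a path may contain very many short operators, whose small delays add up. A dynamic program can track processor loads only at a coarse time scale. For BOT we show that this suffices, because fine conflicts can be removed by exchanging work among similar processors. We use random delays, an idea of Leighton, Maggs and Rao [LMR94].

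Once a short stage can occupy nearly all processors, fine timing becomes expressive enough to simulate the sum-check protocol [LFKN92]. This gives the negative results. Separated time scales were used for job shop hardness by Mastrolilli and Svensson [MS11], and interactive proofs were embedded in sequence alignment in [AR18, CGL+19].

Section 2 fixes the model and Section 3 collects tools. Sections 4 and 5 develop the algorithms for POTP and BOT. Section 6 proves the lower bound, and Section 7 lists open problems.

## 2 The Scheduling Model

### 2.1 Operators and Communication

An operator tree has $n$ nodes, with data flowing toward the root. Operator $i$ has weight $t_i\ge0$ and edge $ij$ has weight $c_{ij}\ge 0$. The number $p$ of identical processors is given in unary.

**Definition 1** *An* allocation *gives processor $k$ a fraction $a_{ik}\ge0$ of operator $i$, with $\sum_k a_{ik}=1$. Without partitioning, $a_{ik}\in\{0,1\}$. On processor $k$, operator $i$ costs $a_{ik}t_i$, and its end of edge $ij$ costs $c_{ij}a_{ik}(1-a_{jk})$.*

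### 2.2 Timing

Operators joined by pipelining edges advance together, and the overhead of these edges is part of their work. On a blocking edge the producer finishes, then the sender's overhead is paid, then the receiver's, and then the consumer may start. Processors may be time-shared and preempted at no cost. The allocation never changes.

The *response time* is the time at which all work is done, and OPT is its minimum on $p$ processors. If all edges are pipelining, the response time is $\max_k L_k$, where

$$L_k=\sum_i a_{ik}t_i+\sum_{ij\in E}c_{ij}\bigl[a_{ik}(1-a_{jk})+a_{jk}(1-a_{ik})\bigr].\tag{1}$$

The costs are those of [CHM95]. Free preemption and the order of the two overheads are our conventions. Theorem 2 depends on them, while Theorems 1 and 3 do not.

## 3 Our Approach

### 3.1 Prior Results

**Fact 1** [Hor74] *Suppose jobs on one preemptive processor have time windows, and for every interval the jobs whose windows lie inside it fit in the capacity available there. Then earliest-deadline-first completes every job within its window.*

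It suffices to check intervals from a release time to a deadline. Capacity that varies over time reduces to constant capacity by a change of clock. Precedence between jobs with equal release times and nondecreasing deadlines is respected by breaking ties.

**Fact 2** [CK04] *For fixed $d$, the problem of assigning nonnegative $d$-dimensional vectors to $p$ processors so as to minimize the largest coordinate of any load has a polynomial-time approximation scheme.*

**Fact 3** [BH98] *An $N$-node tree has a rooted binary tree decomposition of constant width and depth $O(\log N)$, computable in polynomial time.*

**Fact 4** [Pet94] *For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.*

### 3.2 Signatures

As in [CHM95], we first break the tree into items and then place the items. A standard rounding lets the first stage remember only a short summary of its items.

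**Lemma 1** *Fix $d$ and $\beta>0$. Given $N$, each vector in $[0,4]^d$ can be assigned an efficiently computable* signature*, a constant-length vector of integers between $0$ and $O(N)$, with the following property. Suppose two collections of at most $N$ vectors have equal signature sums, and the first can be placed on $p$ processors with every load at most $C\in[\beta,4]^d$. Then we can place the second in polynomial time, exceeding $C$ by at most $\beta$ in each coordinate.*

**Proof:** Let $\tau$ be a small constant and use the $\ell_1$ norm. The *direction* of $x\neq0$ is $x/\|x\|$ rounded down to multiples of $\tau$. Let $D$ be the number of directions, and assume $N\ge D$.

A vector with $\|x\|>\tau/D$ is *big*. It contributes 1 to a counter indexed by its direction and $\lfloor\log_{1+\tau}\|x\|\rfloor$. Any other vector contributes $\lceil N\|x\|/\tau\rceil$ to a counter indexed by its direction alone.

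Replace the big vectors of the first collection one for one. For each direction, give a processor small vectors of the second collection until its former counter is reached, and then move to the next processor. Rounding and overshoot add norm at most $3\tau$ per processor. A processor originally held norm at most $4d$, so each coordinate grows by $O(d\tau)\le\beta/2$. Rescale the coordinates and apply Fact 2. ∎

In Sections 4 and 5, $1/\epsilon$ is a sufficiently large integer. We prove factors $1+O(\epsilon)$, which suffices after rescaling $\epsilon$. Since OPT lies between $\sum_i t_i/p$ and $\sum_i t_i$, we can try all powers of $1+\epsilon$ in this range. We therefore assume a value $L$ with $\mathrm{OPT}\le L\le(1+\epsilon)\mathrm{OPT}$.

## 4 The LinkedPieces Algorithm

We begin with POTP. Scale so that $L=1$, and let $R_i=t_i+\sum_jc_{ij}$.

**Definition 2** *A* layout *divides each operator into at most $1/\epsilon$* pieces*, whose sizes are multiples of $\epsilon^2$, and a remainder. For each edge it chooses a matching of* links *between the pieces of the two ends. An* item *is a connected component of pieces.*

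The weight of an item is a sum of nonnegative terms:

- $xt_i$ for each piece of size $x$ of an operator $i$;
- $c_{ij}x$ for each incident edge on which that piece is unlinked;
- $c_{ij}(x+y-2xy)$ for each link between pieces of sizes $x$ and $y$.

A remainder of size $s$ has weight $sR_i$ and may be divided freely among processors.

**Lemma 2** *Any placement of the items and remainders of a layout gives an allocation in which $L_k$ is at most the weight placed on $k$. Some layout can be placed with weight $1+O(\epsilon)$ per processor.*

**Proof:** We have $L_k=\sum_ia_{ik}R_i-2\sum_{ij\in E}c_{ij}a_{ik}a_{jk}$. The placed weight is the same expression with $a_{ik}a_{jk}$ replaced by the sum of $xy$ over the links of $ij$ placed on $k$. That sum is no larger, which proves the first claim.

Now take an optimal allocation. In each row, declare the entries of size at least $\epsilon$ to be pieces, and round them up to multiples of $\epsilon^2$. If they sum to at least 1, delete the other entries and reduce the pieces in steps of $\epsilon^2$ until the sum is 1. Otherwise scale the other entries down until the row sums to 1.

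No entry grows by more than a factor $1+\epsilon$. Since $1-a_{jk}=\sum_{l\ne k}a_{jl}$, expression (1) is a quadratic with nonnegative coefficients. It therefore grows by at most $(1+\epsilon)^2$.

Link pieces of adjacent operators that share a processor. For adjacent entries $a,b$ that are not both pieces, the layout charges $a+b$ in place of $a+b-2ab$. One entry is below $\epsilon$, so this costs a factor of at most $1/(1-2\epsilon)$. ∎

**The LinkedPieces Algorithm:**
**Input:** A pipelined operator tree, $p$ and $\epsilon$.
**Output:** An allocation on $p$ processors.

1. Round each term and each remainder weight up to a multiple of $\epsilon^2/n^2$. Consider only layouts with items of weight at most 4 and total weight at most $4p$.
2. For each attainable pair of a total weight and a signature sum of the items, find one layout. Use $d=1$ and $\beta=\epsilon$.
3. Place the items of each such layout by Lemma 1. Pour the remainders onto the least loaded processors, and return the best result.

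**Theorem 1** *POTP has a polynomial-time approximation scheme on $p$ processors.*

**Proof:** There are $O(n/\epsilon)$ terms, so Step 1 adds $O(\epsilon)$ in all.

Step 2 is a bottom-up dynamic program that adds the children of an operator one at a time. Its state holds the pieces of the operator, the weight so far of the item through each piece, the signature sum of the completed items, and the total weight. Distinct pieces of an operator lie in distinct items, because links form matchings along the edges of a tree. The state is thus a constant number of polynomially bounded integers.

Some layout found has the same total weight and signature sum as that of Lemma 2. Its items are placed with loads $1+O(\epsilon)$, and its total weight is $(1+O(\epsilon))p$. Pouring the remainders preserves the bound. ∎

## 5 The Rotate Algorithm

We turn to BOT, where we may assume $p\le n$.

**Example 1** Join $k$ operators of weight $1/k$ to a parent of weight 0 by prohibitively heavy edges. Arrange copies of this group in a complete $k$-ary tree with $k$ levels, each group feeding a different operator of its parent group over a free edge. Provide one processor per group. The average load, the heaviest group and the longest path all have weight 1, yet the response time is $k$. An algorithm must therefore account for the order of work inside a group. ∎

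### 5.1 Fragments and Fillers

We reverse time, so the root runs first. Each edge becomes two consecutive jobs, an upper job on the parent's processor and a lower job on the child's. With the operators these form a tree of $N\le3n$ *jobs*.

A *fragmentation* cuts some edges. Both jobs of edge $ij$ have length $c_{ij}$ if it is cut and 0 otherwise. Splitting each cut edge between its two jobs yields a tree of *fragments*, each of which must run on one processor. We charge a cut edge even if its ends share a processor. The upper job of a cut edge is an *exit*. The weight $w_F$ of a fragment is the total length of its jobs.

**Definition 3** *An operator is* major *if the operators in its subtree weigh more than $\epsilon L$, and* minor *otherwise. A* filler *is a fragment whose top operator is minor. A fragmentation is* tidy *if no filler has an exit.*

The major operators form a tree with at most $p/\epsilon$ leaves.

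**Lemma 3** *Round the lengths up to multiples of any $u\le\epsilon L/(2N^2)$. Some tidy fragmentation has a schedule of length at most $(1+5\epsilon)L$ in which each processor runs at most one job in each time step of length $u$.*

**Proof:** In an optimal schedule consider each topmost cut edge leading to a minor operator. If it weighs at least $\epsilon L$, uncut it and run the whole subtree in place of its upper job. Otherwise make the subtree and the lower job a single filler. This filler has length at most $2\epsilon L$, and no more than the work it replaces.

Remove the fillers and reinsert them greedily. A processor spends its idle time on its current filler, and takes a released one when it has none. If a released filler is waiting at time $L$, let $t$ be the start of the final period in which one is always waiting. Otherwise let $t=L$.

No capacity is unused in $[t,L]$. The fillers released from $t$ on originally fit into that capacity, and those in progress at $t$ total at most $2\epsilon Lp$. Hence at most $2\epsilon Lp$ work remains at time $L$. It finishes within a further $4\epsilon L$.

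Finally, cut time at the job completions. In each resulting interval run the pieces on a processor consecutively, each rounded up to a multiple of $u$. This adds at most $N^2u$. ∎

Call this the *reference schedule*. Take $(1+5\epsilon)L$ as the unit of time, and put $H=1+4\epsilon$. We choose $1/u$ polynomially large, and such that the grid spacings and shifts used below are multiples of $u$.

**Lemma 4** *For fixed $p$ and $\epsilon$, a schedule of length $1+O(\epsilon)$ on $p$ processors can be found in polynomial time.*

**Proof:** Call a job major if it is a major operator or belongs to an edge between two of them. Use a grid of spacing $\epsilon^2$. We search for a tidy fragmentation, an assignment, a step-by-step schedule of the major jobs in $[0,1]$, and windows for the other jobs, as follows.

Outside fillers, a job's window opens at the first grid point at or after the completion of its nearest major ancestor. It closes at a chosen later grid point before $H$, and closing times do not decrease along edges. The jobs of a filler have the window from the closing time of the preceding exit to $H$.

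For each processor and grid interval $I$, we require that the major work done in $I$, plus the jobs with windows inside $I$, total at most $(1+\epsilon)|I|$. Fact 1 then gives a schedule at speed $1+\epsilon$.

A solution exists. In the reference schedule, round each completion time up to the grid and add $\epsilon$ to obtain the closing time. An interval $[s,t]$ that contains a window has length at least $\epsilon$. The work it counts was done within $[s-\epsilon^2,t]$ if $t<H$, and within $[s-2\epsilon,1]$ otherwise. The requirement holds in both cases.

To find a solution, advance through the time steps by dynamic programming. For each of the at most $p/\epsilon$ root-to-leaf paths of major jobs, record the current job, its remaining length, and the cut and processor choices for the current edge. Also record the totals in the requirements, of which there are constantly many. When a major operator finishes, add any attainable contribution of the minor subtrees attached to it. These contributions are listed by a bottom-up dynamic program over the processor and window of the top job and the same totals. Both programs have polynomially many states. ∎

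### 5.2 Plans

For large $p$ we solve a relaxation. It is exact inside each fragment, but ignores short conflicts between fragments.

**Definition 4** *A* plan *of speed $v$ and tolerance $\omega$ consists of a tidy fragmentation, an assignment of the fragments to $p$ processors, a start time $r_F$ for each fragment, and an offset $y_j\ge0$ for each job. Job $j\in F$ has the window $[r_F,r_F+y_j]\subseteq[0,H]$. We require:*

- **(P1)** *Offsets do not decrease along edges inside a fragment. If exit $j$ of $F$ leads to $G$, then $r_G\ge r_F+y_j$. If $G$ is a filler, then also $y_j\ge\epsilon$.*
- **(P2)** *For every $F$ and $y$, the jobs of $F$ with offset at most $y$ total at most $vy$.*
- **(P3)** *For every processor and interval $I$, its jobs with windows inside $I$ total at most $v(|I|+\omega)$.*

**Lemma 5** *For fixed $\epsilon$ and $\omega\le\epsilon$, a plan of speed $1+4\epsilon$ and tolerance $\omega$ can be found in polynomial time.*

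**Proof:** Let $\lambda=\omega/(4\lceil\log_2N\rceil)$ and $Y=\{\lambda(1+\epsilon)^i:i\ge0\}\cap[0,H]$. Thus $|Y|=O(\log\log N)$. We first construct a plan of speed $1+\epsilon$ and tolerance $\omega/4$ in which each fragment uses at most one offset value outside $Y$.

As in [ST83], mark as *heavy* one edge from each non-leaf job to a child with the most descendants. A path from the root has at most $\log_2N$ other, *light*, edges. The *spine* of $F$ consists of its jobs reached from its top job by heavy edges.

In the reference schedule let $F$ be released at $r^0_F$, and let $j\in F$ finish at $r_F^0+y_j^0$. Define the plan as follows.

- Let $r_F$ be $r^0_F$ plus $\lambda$ for each light edge above $F$, plus $2\epsilon$ if $F$ is a filler.
- In a filler $F$, every offset is $H-r_F$.
- An exit leading to a filler gets $\max(y_j^0,2\epsilon)$, rounded down to $Y$.
- If the last job of a spine has $y_j^0<\lambda$, all jobs of that spine not yet treated get this offset.
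- Every other job gets $\max(y_j^0,\lambda)$, rounded down to $Y$.

An exit on the spine is the last job of the spine. An exit off the spine follows a light edge inside its fragment. These two observations give (P1). Condition (P2) follows from $y_j^0\le(1+\epsilon)y_j$.

For (P3), the jobs counted for $[s,t]$ were executed within $[s-\omega/4,\ t+\epsilon(t-s)]$ if $t<H$, and within $[s-3\epsilon,1]$ otherwise. This completes the construction.

We now search for such a plan. The *profile* of a fragment lists the total length of its jobs at each offset. Its *item* has a coordinate for each interval in $[0,2]$ with endpoints at multiples of $\omega/4$, equal to the length of its jobs with windows in that interval. Given the start time and the offset values, the item is a nonnegative linear function of the profile.

For every possible top job and start time, we compute bottom-up the attainable signature sums of the items in its subtree, with one witness for each. We use $\beta=\omega/4$. Fix the top job, the start time and the exceptional offset. Choosing the top fragment amounts to labeling each job of the subtree as outside the fragment, or as inside with an offset and a cut decision. Tidiness and (P1) are constraints on adjacent labels. Each inside job adds to the profile. Each exit adds a signature sum already computed for its child, at any permitted start time.

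Solve this labeling problem over the decomposition of Fact 3, with $D=O(\log N)$ levels, counting each job at the highest bag that contains it. A state holds the labels in the bag, the exact signature sum, and the profile. At each bag round the nonzero profile entries up to powers of $1+\epsilon/D$, and discard the state if an entry exceeds 4. The total inflation is at most $1+2\epsilon$. The number of profiles is

$$(\log N)^{O(|Y|)}=2^{O((\log\log N)^2)},$$

which is polynomially bounded. At the top bag, check (P2) at speed $1+4\epsilon$ and form the item, both from the rounded profile.

The plan constructed above survives this computation. Its inflated items fit the capacities $(1+4\epsilon)(|I|+\omega/4)$. Lemma 1 places the witness with the same signature sum with a further error of $\omega/4$. Widening an arbitrary interval to the grid adds at most $\omega/2$ to its length, which gives (P3). ∎

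### 5.3 From a Plan to a Schedule

We will *reject* some fragments, and pretend that each rejected fragment has a private processor. This is affordable if their total weight is small.

**Lemma 6** *If the rejected fragments weigh $W$, their private processors can be replaced by $m$ processors while adding at most $W/m$ to the response time.*

**Proof:** Follow the given schedule on a clock that can be stopped. When a rejected fragment is due to start, give it a free one of the $m$ processors. Run its jobs there without interruption, in their original order of completion. If none of the $m$ processors is free, stop the clock until one is.

The $m$ processors keep working during a stop, so no job finishes later on the clock than before. All $m$ are busy throughout every stop. Hence the stops last at most $W/m$ in total. ∎

Divide all lengths by $1+4\epsilon$, refining $u$ accordingly, so that the plan has speed 1. Each processor holds weight at most 3.

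We define constants depending on a scale $\sigma$, which we take to be the reciprocal of an integer.

- Let $g=\epsilon\sigma/20$. Let $d$ be the number of intervals in $[0,2]$ with endpoints at multiples of $g$. For such an interval $I$, let $x_F(I)$ be the length of the jobs of $F$ with windows in $I$.
- Let $\delta=\epsilon^2g^2/(24d)$. A fragment is *large* if $w_F>\delta$ and *small* otherwise. The *type* of a large fragment is $x_F$ rounded down to multiples of $g\delta/3$.
- Let $Q$ be the number of multisets of at most $3/\delta$ types.
- Let $\eta=\epsilon^4/(16Q^2)$ and $S=1+8Q/(\epsilon^4\delta)$.
- Let $\sigma'$ be the largest reciprocal of an integer that is at most $\min\{g/S,\ \epsilon g/(12Q)\}$.

Put $\sigma_0=\epsilon/2$, $\sigma_{i+1}=\sigma_i'$ and $J=6/\epsilon^3$. We use the plan with tolerance $\omega=\sigma_J$. By Lemma 4 we may assume that $p$ exceeds any given function of these constants.

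The non-filler fragments form a tree with at most $p/\epsilon$ leaves. If $F$ has $k_F$ exits with offset below $\epsilon$, then (P1) gives

$$\sum_F\max(k_F-1,0)\le p/\epsilon,\qquad\text{and hence}\qquad\sum_Fw_Fk_F\le6p/\epsilon.$$

So for some $i<J$, the fragments having an exit with offset in $(\sigma_{i+1},\sigma_i]$ weigh at most $\epsilon^2p$. Reject them, and fix $\sigma=\sigma_i$ with its constants.

Every exit of a remaining fragment is now *early*, with offset at most $\sigma'$, or *late*, with offset above $\sigma$. The *head* of such a fragment $F$ consists of its early exits and their ancestors in $F$. The rest is its *tail*. By (P2) the head has length $h_F\le\sigma'$. A remaining fragment is *ordinary* if it is small and has at most one early exit.

Put two processors in the same *class* if their remaining large fragments have the same multiset of types. Let $e=\lceil\epsilon p/Q\rceil$. A class with $m$ processors receives $2e$ additional empty ones. Fragments will move only within their class.

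Finally, let $b(F)$ count the leaves of the major tree that lie in or below $F$. Collect the maximal subtrees of fragments with $b\le\eta p$ into $O(1/(\epsilon\eta))$ *blocks*, each containing at most $2\eta p$ such leaves. The fragments in no block form the *crown*.

**The Rotate Algorithm:**
**Input:** The plan, with its classes and blocks.
**Output:** New start times $r''_F$, a new assignment, and a set of rejected fragments.

1. Delay each block by an independent uniform multiple of $u$ in $[0,g)$. Do not delay the crown. Let $r'_F$ be the resulting start times.
2. Sort all fragments by $r'_F$, with ancestors first on ties. Give $F$ mass $w_F$, plus 1 if it has several early exits. Cut the list into *batches* of mass at most $\epsilon^2\delta e$, all but the last having at least half this mass. For $F$ in batch $s=0,1,\dots$, set $r''_F=r'_F+s\sigma'$.
3. In each class, color the ordinary fragments in list order with $m+e$ colors. Fragment $F$ must avoid the color of every earlier $G$ with $r'_F\in[r'_G,r'_G+h_G)$. Reject $F$ if no color is free.
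4. In each class and batch, split each color greedily into *bundles* of weight at most $2\delta$, all but one of weight at least $\delta$. Each small fragment with several early exits is a bundle by itself. Put these bundles on distinct processors of the class, and apply an independent uniform cyclic shift.
5. List the large fragments of each processor in order of type. In each class, for each $l$, move the $l$-th fragments by an independent uniform cyclic shift.
6. Reject every fragment that shares both its processor and its batch with a large fragment other than itself.
7. Reject everything on a processor if, for some $I$, the sum of $x_F(I)$ over the bundles it received exceeds its expectation over the shifts by more than $g$.

The total mass is at most $4p/\epsilon$, so there are at most $S$ batches. Thus $0\le r''_F-r_F\le2g$, and this delay does not decrease from parent to child. A class has at most $(m+e)+\epsilon^2e$ bundles in a batch, so Step 4 has enough processors.

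**Lemma 7** *Each of Steps 3, 6 and 7 rejects a given fragment $F$ with probability at most $\epsilon^2$.*

**Proof:** *Step 3.* Condition on the delay of $F$, and let $t=r'_F$. Call an ordinary $G$ of its class *active* if $t\in[r'_G,r'_G+h_G)$.

No child of an ordinary fragment starts before its head ends. So no active fragment is an ancestor of another. An active fragment has an exit, and hence has $b\ge1$. A block therefore contains at most $2\eta p$ active fragments, and the crown at most $1/(\epsilon\eta)$. The crown and the block of $F$ together contribute at most $e/4$.

A fragment $G$ in another block is active with probability at most $h_G/g$, and only if $r_G\in[t-g-\sigma',t]$. By (P3), the expected number active in other blocks is at most

$$m\,(g+2\sigma'+\omega)/g\le m+e/4\le 2p.$$

Blocks are independent, so the variance is at most $4\eta p^2$. Rejection needs a deviation of $e/2$. By Chebyshev's inequality this has probability at most $16\eta p^2/e^2\le\epsilon^2$.

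*Step 6.* The batch has at most $\epsilon^2e$ large fragments. Each one other than $F$ lands with $F$ with probability at most $1/(m+2e)$.

*Step 7.* Condition on the bundles and on the processor of $F$. A bundle containing $F$ contributes at most $2\delta\le g/2$. The other contributions are independent, lie in $[0,2\delta]$, and have total mean at most 3. Their variance is at most $6\delta$. A deviation of $g/2$ in one of the $d$ coordinates has probability at most $24d\delta/g^2=\epsilon^2$. ∎

**Lemma 8** *If rejected fragments have private processors, the new assignment has a schedule of length at most $H+\sigma$ at speed $1+\epsilon$.*

**Proof:** Run each rejected fragment, and the head of each other fragment, at rate 1 from time $r''_F$, in order of offset. By (P2), such a job $j$ finishes by $r''_F+y_j$. Since delays do not decrease, this is in time for any child fragment.

Heads on one processor do not overlap. Those of different batches start at least $\sigma'$ apart. Within a batch, Step 6 leaves either one large fragment or members of one bundle, whose heads are disjoint by Step 3.

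Give each tail job $j\in F$ the new window

$$[\,r_F+3g,\ \ r_F+\max(y_j,\sigma)\,].$$

It opens after the head ends. For a late exit it closes at $r_F+y_j$, which is no later than the start of the child.

It remains to check Fact 1. Let $I$ contain a new window, so $|I|\ge\sigma-3g$. Consider the tail jobs with new windows in $I$ and the head jobs running during $I$. Their windows in the plan lie in a grid interval $I'$ with $|I'|\le|I|+6g$.

The large fragments on our processor contribute at most $g$ more to coordinate $I'$ than those of any original processor of the class. By Step 7, its small fragments contribute at most $g$ more than the average over those processors. Averaging (P3) over them bounds the total by

$$|I'|+\omega+2g\le|I|+9g\le(1+\epsilon)|I|.\qquad∎$$

**Theorem 2** *In the model of Section 2, BOT has a deterministic bicriteria scheme. For fixed $p$, no extra processors are needed.*

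**Proof:** Lemma 4 handles fixed $p$. Otherwise Lemma 7 bounds the expected rejected weight by $\epsilon^2p+3\epsilon^2\cdot3p=10\epsilon^2p$. Rotate makes a constant number of random choices, each from a polynomial range, so we can try all outcomes and keep the best.

Apply Lemma 8, and then Lemma 6 with $\lceil\epsilon p\rceil$ processors. Returning to the original speed gives response time $1+O(\epsilon)$. The number of processors is at most $p+2eQ+\lceil\epsilon p\rceil\le(1+4\epsilon)p$. ∎

## 6 Hardness of the Remaining Problems

We pass through a simpler problem. A *chain* is a sequence of jobs and delays that must be traversed in order. The jobs of all chains share one preemptive machine, while delays need no machine.

### 6.1 Chains That Play a Game

A *game* has $r$ rounds with moduli $q_1,\dots,q_r$. Each player $i$ receives its own *transcript* in $\prod_j\mathbb Z_{q_j}$, from which it computes a *demand* $d_i\in[0,1]$. We assume $\sum_i\max d_i\le2$.

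Let $R$ be a multiple of all the moduli. Put $u_j=R^{2(r-j)+2}$ and $T=u_0$. The $j$-th *digit* of a position $x\in[0,T)$ is $\lfloor x/u_j\rfloor\bmod q_j$. Let $d_i^*(x)$ be the demand of player $i$ on the digits of $x$.

The chain of player $i$ has, for $x=0,\dots,T-1$, a job of length $d_i^*(x)$ followed by a delay of length $1-d_i^*(x)$. The next two lemmas show that a scheduler can correlate the digits of different players, but cannot bias them much.

**Lemma 9** *Suppose there are shifts $o_{ij}(\xi_1,\dots,\xi_{j-1})$ such that, for every $\xi\in\prod_j\mathbb Z_{q_j}$, the transcripts $(\xi_j+o_{ij})_j$ have total demand at most 1. Then the chains have a nonpreemptive schedule of length at most $(1+1/R)^{r+1}T$.*

**Proof:** A *$j$-segment* is the part of a chain between consecutive multiples of $u_j$. Fix $\xi_1,\dots,\xi_j$. Take at most one $j$-segment per player, whose first $j$ digits agree with that player's shifted transcript. We show by downward induction that these segments can be run together in time $T_j$, where $T_r=u_r+1$ and $T_{j-1}=(R^2+q_j)T_j$.

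For $j=r$ the demands are constant and sum to at most 1. Start player $i$ at time $\sum_{i'<i}d_{i'}$. The jobs then never overlap.

A $(j-1)$-segment consists of $R^2$ $j$-segments whose $j$-th digits cycle from 0. Use $R^2+q_j$ slots of length $T_j$, and give slot $s$ the value $\xi_j=s\bmod q_j$. Player $i$ begins in slot $(-o_{ij})\bmod q_j$ and runs one segment per slot. The induction hypothesis applies in every slot. ∎

**Lemma 10** *Suppose $R\ge4r/\epsilon$ and the chains have a schedule of length at most $(1+\epsilon)T$. Then there are jointly distributed transcripts $X_i$, adapted to a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r$, with the following properties.*

*(a) For every player $i$ and all $\mathcal F_{j-1}$-measurable sets $A_j\subseteq\mathbb Z_{q_j}$,*
$$\Pr[\exists j:X_{ij}\in A_j]\le\mathbb E\sum_j|A_j|/q_j+3\epsilon.$$

*(b) For every event $Z\in\mathcal F_r$, we have $\mathbb E\bigl[1_Z\bigl(\sum_id_i(X_i)-1\bigr)\bigr]\le7\epsilon$.*

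**Proof:** Round $(1+\epsilon)T$ up to a multiple $T'$ of $T/R$, and choose a time $t$ uniformly in $[0,T')$. Divide time into *$j$-cells* of length $u_j/R$, and let $\mathcal F_j$ reveal the $j$-cell of $t$.

Let $x_i(t)$ be the length of chain $i$ traversed by time $t$. Its derivative $\nu_i$ lies in $[0,1]$ and has mean $T/T'\ge1-2\epsilon$. Define $X_{ij}$ as the $j$-th digit of $x_i$ at the start of the $j$-cell of $t$.

This differs from the $j$-th digit of $x_i(t)$ only if $x_i(t)$ is within $u_j/R$ after a multiple of $u_j$. By a change of variables, this *mismatch* has $\nu_i$-weighted probability at most $1/R$.

During a $(j-1)$-cell, $x_i$ stays in an interval of length $Ru_j$. Exactly a fraction $|A_j|/q_j$ of such an interval has its $j$-th digit in $A_j$. Hence

$$\mathbb E[\nu_i1_{X_{ij}\in A_j}]\le\mathbb E|A_j|/q_j+1/R.$$

Summing over $j$ and adding $\mathbb E[1-\nu_i]$ proves (a).

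During an $r$-cell, which has length $R$, chain $i$ uses the machine for at least $\int\nu_id_i^*(x_i)\,dt-2\max d_i$. Therefore

$$\mathbb E\Bigl[1_Z\Bigl(\sum_i\nu_id_i^*(x_i)-1\Bigr)\Bigr]\le4/R\le\epsilon.$$

Replacing $\nu_id_i^*(x_i)$ by $d_i(X_i)$ changes the expectation by at most $(2\epsilon+r/R)\max d_i$. Summing over $i$ proves (b). ∎

We will use (a) in the following form. If an event $B$ and a target value are both known before round $j$, then $B$ holds and $X_{ij}$ hits the target with probability at least $\Pr[B]/q_j-3\epsilon$.

### 6.2 A Game for 3-Coloring

Take a graph from Fact 4, and let $2^k$ be its number of vertices rounded up to a power of two. Choose a prime $q=O(k)$ with $q\ge\max(8k,2^{11})$. Identify the vertices with distinct unit vectors of $\mathbb F_q^{2^k}$.

There are two *leaders* and $M$ *checkers*. Each edge, in each orientation $(u,v)$, has an *inequality checker* with left vertex $u$ and right vertex $v$. It also has an *equality checker* with both vertices $u$.

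Each player reads its own transcript as follows. Some symbols are called *public*, but their agreement among players is tested rather than assumed.

1. **Labels.** Read $b\in\mathbb Z_2$ and then $a\in\mathbb Z_3$. The left label is $a$. The right label is $a+(-1)^b \bmod 3$ for an inequality checker and $a$ for an equality checker.
2. **Side.** Read a public bit choosing left or right. A checker's *query* $z$ is its vertex on that side. Its *claim* $c\in\{0,1,2\}\subset\mathbb F_q$ is its label on that side.
3. **Folding.** Repeatedly split $z$ into $z^0,z^1$, read $s_0,s_2\in\mathbb F_q$ and then a public $\alpha$, and set
$$z\leftarrow z^0+\alpha z^1,\qquad c\leftarrow s_0+\alpha c+\alpha^2s_2.$$
 - In the first $k$ steps, $z^0,z^1$ are the halves of the vector $z$, and $\alpha\in\mathbb F_q$.
 - Then regard $z$ as an integer below $q$, and take a step for each $\ell=\lceil\log_2q\rceil,\dots,12$. Write $z=z^0+2^{\lceil\ell/2\rceil}z^1$ with $0\le z^0<2^{\lceil\ell/2\rceil}$, and let $0\le\alpha<2^{\lfloor\ell/2\rfloor-1}$. This step takes $z<2^\ell$ to $z<2^{\ell-1}$.
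4. **Selection.** Read a public $z^*\in\{0,\dots,2^{11}-1\}$ and then a public $\mu\in\mathbb F_q$.
5. **Digest.** Let $q'=O(k)$ be a prime exceeding all earlier moduli and twice the number of public symbols. Read $\rho\in\mathbb F_{q'}$. The *digest* is $(\rho,P(\rho))$, where the coefficients of $P$ are the public symbols.
6. **Bits.** Read one bit for each possible digest, and one for each element of $\mathbb F_q$, each in its own round.

The update in Step 3 is the inner-product folding of [BCC+16], a form of sum-check.

A *key* names a round of Step 6. The first leader's key is its digest, and the second leader's key is its symbol $\mu$. A leader demands $1/2$ if its bit at its key is 1, and 0 otherwise.

A checker's first key is its digest. If its final query equals $z^*$, it also has the second key $c+\mu$. It demands $1/(2M)$ for each of its keys at which its bit is 0. The game has $r=O(k^2)$ rounds.

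**Lemma 11** *If the graph is 3-colorable, the shifts of Lemma 9 exist.*

**Proof:** Let $\chi$ be a proper coloring. Arrange that every vertex $x$ has label $\xi_2+(-1)^{\xi_1}\chi(x)$. For a checker of $(u,v)$, this means shifting $b$ by 1 exactly when $\chi(v)-\chi(u)=-1$ in $\mathbb Z_3$, and shifting $a$ by $(-1)^{\xi_1}\chi(u)$. All shifts not mentioned are zero.

We maintain a vector $f$ and a scalar $h$, common to all checkers, such that $c=\langle z,f\rangle+h$. Initially $f$ lists the labels and $h=0$.

At a folding step write $\langle z,f\rangle=\langle z^0,f^0\rangle+\langle z^1,f^1\rangle$. In the integer steps this holds with $f^0=f$ and $f^1=2^{\lceil\ell/2\rceil}f$. If the unshifted symbols are $\pi_0,\pi_2$, shift them to

$$s_0=\pi_0+\langle z^0,f^1\rangle,\qquad s_2=\pi_2+\langle z^1,f^0\rangle.$$

The invariant is preserved by $f\leftarrow\alpha f^0+f^1$ and $h\leftarrow\pi_0+\alpha h+\alpha^2\pi_2$.

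Finally shift the second leader's $\mu$ by $z^*f+h$. Every key of a checker now equals the corresponding leader's key, and all players read the same bits. Each of the two keys accounts for demand at most $1/2$. ∎

**Lemma 12** *There is a constant $\epsilon_1>0$ with the following property. If every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic and $R\ge4r/\epsilon_1$, then every schedule of the chains is longer than $(1+\epsilon_1)T$.*

**Proof:** Suppose otherwise, and apply Lemma 10 with $\epsilon=\epsilon_1$. All constants hidden below are absolute.

*Some labels disagree.* For a given side, draw a uniform checker $i$, and then a uniform checker $i'$ with the same vertex on that side. Both marginals are uniform. For fixed labels, the pair disagrees with probability at least the fraction of checkers that deviate from the most common label of their vertex on that side.

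If neither checker of $(u,v)$ deviates on either side, the most common right labels color $u$ and $v$ differently. The deviating fractions of the two sides therefore sum to at least $\gamma/2$. Fix a side on which the labels of the pair differ with overall probability at least $\gamma/4$.

*Disagreement reaches the keys.* For a fixed pair, begin with the event that these labels differ. Impose four further conditions in turn on the transcript of $i$. By Lemma 10(a), each multiplies the probability by at least the stated factor, up to an additive $3\epsilon$.

- It chooses the fixed side. The factor is $1/2$.
- Whenever the two claims differ, its next $\alpha$ is not a root of the difference of the two update polynomials. This difference is nonzero and has degree at most 2. The factor is $1/2$, since
$$2k/q+\sum_{\ell\ge12}2^{2-\lfloor\ell/2\rfloor}\le1/2.$$
- Its $z^*$ equals its final query. The factor is $2^{-11}$.
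- If the two public strings differ, its $\rho$ is not a root of the difference of their polynomials. The factor is $1/2$.

Suppose all these conditions hold. If the public strings differ, so do the digests. If they agree, both checkers have final query $z^*$, the same $\mu$, and different claims, so their second keys differ. In either case one checker has a *wrong* key, meaning one that differs from the corresponding leader's. A uniform checker thus has a wrong key with probability at least $2^{-17}\gamma-O(\epsilon)$.

*Wrong keys overload the machine.* Let $Z$ be the event that both leaders demand $1/2$. A checker's first wrong key and the two leaders' keys name three distinct rounds, all known before Step 6. Apply Lemma 10(a) to the earliest, the middle and the latest of these rounds, each time for each of its three possible owners. It follows that $Z$ holds and the checker reads 0 at its wrong key with probability at least $2^{-20}\gamma-O(\epsilon)$, averaged over checkers.

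On $Z$ the leaders alone demand 1. Hence

$$\mathbb E\Bigl[1_Z\Bigl(\sum_id_i(X_i)-1\Bigr)\Bigr]\ge2^{-21}\gamma-O(\epsilon).$$

For a small enough constant $\epsilon_1$, this contradicts Lemma 10(b). ∎

### 6.3 From Chains to Operator Trees

**Theorem 3** *There is a constant $\epsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no quasi-polynomial time algorithm for OT, BOTP or OTP always achieves response time $(1+\epsilon_0)\mathrm{OPT}$ on at most $(1+\epsilon_0)p$ processors. For OT this holds even when all edge weights are zero.*

**Proof:** Let $\epsilon_0=\epsilon_1/10$. The moduli have a common multiple $R\ge4r/\epsilon_0$ of size $k^{O(1)}$. Then $T=2^{O(k^2\log k)}$ is quasi-polynomial in the size of the graph.

Let $p_1=\lceil(M+2)/\epsilon_0\rceil$ and $p=p_1+M+2$. Replace each job of length $a$ and each delay of length $b$ as follows.

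- For OT, the job is a path of $p_1$ operators of weight $a$, joined by pipelining edges of weight 0. The delay is one operator of weight $b$.
- For BOTP, and hence OTP, the job is one operator of weight $p_1a$. The delay is two operators of weight $b/2$, joined by a blocking edge of weight $4pT/\epsilon_0$.

Join consecutive stages by blocking edges of weight 0. Join the end of each chain in the same way to a root of weight 0.

If the graph is 3-colorable, let $p_1$ processors act as the machine, and give each chain one processor for its delays. Lemmas 9 and 11 give $\mathrm{OPT}\le(1+\epsilon_0)T$. This schedule uses no preemption and pays for no communication. The supposed algorithm then returns response time at most $(1+\epsilon_0)^2T$.

Conversely, take any schedule with that response time on at most $(1+\epsilon_0)p\le(1+\epsilon_0)^2p_1$ processors. In BOTP, each operator of a delay has a share of at least $1-\epsilon_0$ on some processor. Otherwise its heavy edge would cost at least $4pT$, which exceeds the total capacity. So in both constructions a delay lasts at least $(1-\epsilon_0)b$.

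Slow the schedule by $(1+\epsilon_0)^2$. Give each job a share of the machine equal to its total processor usage divided by $p_1$. This is a valid schedule of the chains, of length at most $(1+\epsilon_0)^4T\le(1+\epsilon_1)T$. By Lemma 12, the graph is not a negative instance. The algorithm would therefore decide the problem of Fact 4 in quasi-polynomial time. ∎

## 7 Future Work

Our classification allows a small fraction of extra processors. We have not shown that BOT has an approximation scheme on exactly $p$ processors when $p$ is part of the input. The obstacle is that a few large fragments may be rejected, and these cannot be absorbed by lengthening the schedule slightly. The nonpreemptive version of BOT also remains open.

The constants in Theorem 2 grow very quickly with $1/\epsilon$, so that algorithm is not practical. The constant in Theorem 3 is tiny, and its reduction is not polynomial. It would be useful to base the lower bound on $\mathrm P\ne\mathrm{NP}$ and to find the best ratios for OT, BOTP and OTP.
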